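\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{protocol}{Protocol}
\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbf}
\DeclareMathOperator*{\argmin}{argmin}

\title{\LARGE \bf Cloud-based MPC of Fast-Sampled Plants\\ in About $\sqrt N$ Projection Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the number of communication rounds in the client-server architecture of Alexandru, Morari and Pappas for encrypted Model Predictive Control (MPC). There, a server applies public linear maps to ciphertexts and a client projects the results on her private box of inputs. The fast gradient method uses on the order of $\sqrt\kappa$ rounds, where $\kappa$ is the condition number. We consider fast-sampled plants, for which $A-I=O(1/N)$ on a horizon $N$, the input and cost matrices are well conditioned, and the terminal weight is moderate. For every such plant, we prove that the optimal number of rounds in exact arithmetic is $\sqrt{\min\{\kappa,N\}}$, up to polylogarithmic factors. With lightly weighted inputs, $\kappa$ is of order $N^2$ and the optimum is about $\kappa^{1/4}$. Our protocol leaves the task of the client unchanged. The matching lower bound allows arbitrary preprocessing of the model, and uses input bounds that vary along the horizon. Finally, we give a two-state plant that is not fast-sampled and admits no such improvement.
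\end{abstract}

\section{Introduction}
Additively homomorphic encryption~\cite{Paillier} lets a cloud server evaluate linear maps on data that it cannot read. Constrained control laws are nonlinear, so the server needs help from the owner of the key. Each request for help costs a network round trip, along with decryptions and encryptions, and all requests have to fit in one sampling period.

Alexandru, Morari and Pappas~\cite{AMP} proposed a client-server protocol for input-constrained Model Predictive Control (MPC) in which this help is very simple. The client stores no model. She decrypts a vector, saturates it at her private input bounds and returns it encrypted. The server runs the linear part of the Fast Gradient Method (FGM), so the number of rounds grows as $\sqrt\kappa$, where $\kappa$ is the condition number of the Hessian.

The optimality of the FGM among gradient methods~\cite{Nesterov} does not show that this protocol is optimal. The server knows the Hessian and can invert it or decompose it offline. Its handicap is of a different kind: it does not know the constraints, and it cannot compare, multiply or branch on private values. We ask how many rounds such a server needs.

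\subsection{Contributions}
We answer this question, in exact arithmetic and up to polylogarithmic factors, for the fast-sampled plants of Assumption~\ref{as:fast}. Examples are storage systems, and plants with independent inputs that are sampled $N$ times over a fixed prediction interval. Depending on the input weight, $\kappa$ ranges from order~$1$ to order~$N^2$.

Our main contribution is a protocol that reaches relative accuracy $\epsilon$ on these plants in $O(\sqrt N\log^9\!N\,\log(1/\epsilon))$ rounds, for every box and with one projection per round (Theorem~\ref{thm:upper}). Its key component is a line search that uses no comparisons, and whose cost is governed by the number of constraints instead of the condition number.

Second, we prove that each of these plants needs $\Omega(\sqrt{\min\{\kappa,N\}})$ rounds if the private bounds may vary along the horizon (Theorem~\ref{thm:tight}). Hence, the protocol of~\cite{AMP} is nearly optimal for $\kappa\le N$, and can be improved by a factor of about $\sqrt{\kappa/N}$, but no more, for $\kappa>N$. Some assumption on the plant is necessary: a two-state example with $\kappa\le N^2+2$ needs $N$ rounds for accuracy $1/(5N)$ (Theorem~\ref{thm:parity}).

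\subsection{Related work}
To our knowledge, the best earlier guarantees for methods that fit this architecture are of order $\sqrt\kappa$, after diagonal scaling. They hold for the FGM~\cite{Nesterov,Richter} and for splitting methods~\cite{GB}. For an integrator with unit weights, they are of order $N$ under every diagonal scaling (Section~\ref{sec:trade}). Projection counts for problems defined by two subspaces are studied in~\cite{Exchange}.

Other encrypted controllers save rounds by performing one iteration per sample, see~\cite{Survey}, or by sampling trajectories~\cite{Suh}. Garbled circuits~\cite{Yao} and fully homomorphic encryption~\cite{Gentry} need only a constant number of rounds. They use operations outside the present architecture, and our lower bounds do not apply to them.

Our protocol builds on multigrid methods for obstacle problems~\cite{Mandel,Kornhuber}. In particular, Lemma~\ref{lem:tents} is a one-dimensional version of the decomposition by local minima of Tai~\cite{Tai}. These methods take minima or perform exact line searches on the problem data, which our server cannot do. The new step is the line search of Section~\ref{sec:line}. It uses the Yosida approximation and, as in alternating direction methods~\cite{PR}, a geometric cycle of parameters.

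The lower bounds apply the polynomial method of Minsky and Papert~\cite{MP} and Nisan and Szegedy~\cite{NS}. The factor $\sqrt N$ is the approximate degree of the OR function, which also appears in quantum search~\cite{Grover}.

\section{Problem setup}
We consider the system $x_k=Ax_{k-1}+Bu_k$, with $u_k\in\mathbb R^m$, a horizon $N\ge2$ and the cost
\[
\frac12\Big(x_N^\intercal Px_N+\sum_{k=1}^{N-1}x_k^\intercal Qx_k+\sum_{k=1}^Nu_k^\intercal Ru_k\Big),
\]
where $P,Q,R\succ0$. Eliminating the states gives a problem in $U=(u_1,\ldots,u_N)$:
\begin{equation}\label{eq:qp}
U^\ast=\argmin_{U\in\mc U}\ \tfrac12U^\intercal HU+f^\intercal U .
\end{equation}
Here $H=I_N\otimes R+\Gamma$, where $\frac12U^\intercal\Gamma U$ is the state cost for $x_0=0$. The vector $f$ is linear in $x_0$, and in the reference if there is one. The box $\mc U$ is a product of $Nm$ closed intervals that contain~$0$. We write $\Pi$ for the projection on $\mc U$, $\Pi_i$ for its components, $\kappa$ for the condition number of $H$, and $\|U\|_H^2=U^\intercal HU$.

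\subsection{Client-server protocols}
As in~\cite{AMP}, the model and the weights are public, while $f$ and $\mc U$ are private. The server forms an encryption of $f$ from the encrypted data of the client.

\begin{definition}\label{def:protocol}
In a \textbf{$K$-round protocol}, for $j=1,\ldots,K$, the server sends an encryption of
\[
t^{(j)}=M_jf+\sum_{i<j}M_{ji}U^{(i)}
\]
and the client returns an encryption of $U^{(j)}=\Pi(t^{(j)})$. The real matrices $M_j,M_{ji}$ are arbitrary functions of the public data. The protocol is \textbf{$\epsilon$-accurate} if, for all $f$ and $\mc U$,
\[
\|U^{(K)}-U^\ast\|_H\le\epsilon\|U^\ast\|_H .
\]
\end{definition}

Apart from rounding, the cold-started client-server protocol of~\cite{AMP} has this form. The output is always feasible. The server receives only fresh ciphertexts on a public schedule, so the privacy proof for a semi-honest server in~\cite[Theorem~1]{AMP} carries over to any such protocol.

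We say that the server \emph{holds} a value if it is a public linear combination of the entries of $f$ and of earlier replies.

\subsection{Fast-sampled plants}
\begin{assumption}\label{as:fast}
For a constant $c$ with $1\le c<N$:
\begin{enumerate}
\item[(i)] $\|A-I\|_2\le c/N$.
\item[(ii)] $B$ has full column rank and condition number at most~$c$.
\item[(iii)] For some $q,r>0$ and $w\in[1,N]$, the eigenvalues of $Q$, $P$ and $R$ lie in $[q,cq]$, $[wq,cwq]$ and $[r,cr]$, respectively.
\end{enumerate}
\end{assumption}

The plant may be unstable. Its dimensions, the size of $B$ and the ratio $r/q$ are not restricted.

We will compare such a plant with $m$ decoupled integrators. Let $s_k=u_1+\cdots+u_k$ and define
\[
U^\intercal\Gamma_wU=\sum_{k<N}\|s_k\|_2^2+w\|s_N\|_2^2 .
\]
For $w\in[1,N]$, the diagonal entries of $\Gamma_w$ are at most $2N$, and
\begin{equation}\label{eq:spec}
\tfrac14\le\lambda_{\min}(\Gamma_w)\le1,\quad
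\tfrac{N^2}3\le\lambda_{\max}(\Gamma_w)\le2N^2 .
\end{equation}
It suffices to check~\eqref{eq:spec} for $m=1$. The four bounds follow, in order, from $u_k=s_k-s_{k-1}$, the test vector $(1,-1,0,\ldots,0)$, the test vector $(1,\ldots,1)$ and the trace.

For any $H\succ0$, call $\chi\ge1$ an \emph{integrator distance} of $H$ if, after scaling the cost by a positive number,
\begin{equation}\label{eq:chi}
H_0\preceq H\preceq\chi H_0
\end{equation}
for some $H_0=r_0I+\Gamma_w$ with $r_0\ge1$ and $w\in[1,N]$.

\begin{lemma}\label{lem:equiv}
Under Assumption~\ref{as:fast}, the cost can be scaled so that $\Gamma_w\preceq\Gamma\preceq C\Gamma_w$, where $C\ge c$ depends only on $c$. With $r$ taken after this scaling, $\kappa=\Theta((r+N^2)/(r+1))$, and $5C$ is an integrator distance of $H$.
\end{lemma}

\begin{proof}
For $x_0=0$, summing the dynamics and summing by parts give two expressions:
\[
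x_k-Bs_k=(A-I)\sum_{j<k}x_j=\sum_{j<k}A^{k-1-j}(A-I)Bs_j .
\]
Let $|x|_w^2=\sum_{k<N}\|x_k\|_2^2+w\|x_N\|_2^2$. Since $\|A^j\|_2\le e^c$ for $j\le N$, the Cauchy--Schwarz inequality yields
\[
\|x_k-Bs_k\|_2\le ce^cN^{-1/2}\min\{|x|_w,|Bs|_w\}.
\]
The weights in $|\cdot|_w^2$ sum to at most $2N$. Hence, $|x|_w$ and $|Bs|_w$ differ by at most the factor $b=1+\sqrt2ce^c$. Scale the cost so that $q\sigma_{\min}(B)^2=b^2$. The first claim follows with $C=c^3b^4$.

Thus, $rI+\Gamma_w\preceq H\preceq C(rI+\Gamma_w)$, and~\eqref{eq:spec} gives the order of $\kappa$. With $r_0=\max\{r,1\}$, the inequality $I\preceq4\Gamma_w$ gives $H_0\preceq5H\preceq5CH_0$.
\end{proof}

\section{Encrypted line search}\label{sec:line}
Let $S$ be a set of at most $N$ coordinates, and let $\Lambda=3N^2$. In this section, we solve the scalar equation $G(\alpha)=\gamma$, where
\begin{equation}\label{eq:G}
G(\alpha)=\alpha+\sum_{k\in S}a_k\big[\Pi_k(o_k+b_k\alpha)-\Pi_k(o_k)\big].
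\end{equation}
The server holds $\gamma$ and the offsets $o_k$. The numbers $a_k,b_k>0$ are public and satisfy $1+\sum_ka_kb_k\le\Lambda$. The slopes of $G$ lie in $[1,\Lambda]$, so there is a unique solution $\alpha^\ast$.

We use the following bound~\cite[Sec.~2.2]{Nesterov}. On a $1$-strongly convex function with an $L$-Lipschitz derivative and minimizer $\bar\sigma$, the constant-step FGM started at zero satisfies, after $j$ gradient evaluations,
\begin{equation}\label{eq:fgm}
|\tilde\sigma-\bar\sigma|^2\le(L+1)e^{-j/\sqrt L}\,|\bar\sigma|^2 .
\end{equation}
Applied directly to~\eqref{eq:G}, it calls for about $N$ rounds. We will apply it only with $L=N+2$.

\subsection{Capping the slopes}
Suppose that the server holds a point $\alpha$. Let $o_k'=o_k+b_k\alpha$. After one round, it also holds $\pi_k=\Pi_k(o'_k)$ and the residual $e=\gamma-G(\alpha)$; the values $\Pi_k(o_k)$ are obtained once, at the start. For a public gain $\rho\in(0,1]$, define $g_0(\sigma)=\rho\sigma$ and
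\[
g_k(\sigma)=\rho a_k\big[\Pi_k(o_k'+b_k\sigma)-\pi_k\big],\quad k\in S .
\]
These functions sum to $\rho[G(\alpha+\sigma)-G(\alpha)]$. With $h_k=\rho a_kb_k$, define also $y_0(\sigma)=\rho\sigma/(1+\rho)$ and
\[
y_k(\sigma)=\rho a_k\Big[\Pi_k\Big(\frac{o'_k+b_k\sigma+h_k\pi_k}{1+h_k}\Big)-\pi_k\Big].
\]
The sum $y=y_0+\sum_{k\in S}y_k$ can be evaluated in one round.

\begin{lemma}\label{lem:cap}
Each $y_k$ is nondecreasing and $1$-Lipschitz, vanishes at zero, and satisfies
\begin{equation}\label{eq:yosida}
y_k(\sigma)=g_k(\sigma-y_k(\sigma)).
\end{equation}
In particular, $0\le y_k(\sigma)\le g_k(\sigma)$ for $\sigma\ge0$.
\end{lemma}

\begin{proof}
The case $k=0$ is immediate. For $k\in S$, the slopes of $y_k$ are $0$ or $h_k/(1+h_k)$. Let $t$ be the argument of $\Pi_k$ in $y_k(\sigma)$, and let $u=\Pi_k(t)$. For $\sigma=0$, the point $t$ lies between $o_k'$ and $\pi_k$, so $u=\pi_k$. In general,
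\[
o'_k+b_k(\sigma-y_k(\sigma))=u+(1+h_k)(t-u),
\]
and the projection of this point is again $u$. This proves~\eqref{eq:yosida}. The last claim holds because $g_k$ is nondecreasing.
\end{proof}

\subsection{Steps that never overshoot}
The server cannot test whether a trial step $\rho e$ is too long. Instead, Protocol~\ref{pro:step} passes it through a filter that suppresses long steps and nearly preserves short ones. Let
\[
M=\lceil\log_{3/2}\Lambda\rceil,\qquad\theta=1/(4M).
\]

\begin{protocol}[Guarded step with gain $\rho$]\label{pro:step}\
\begin{enumerate}
\item Obtain $\pi_k$ and $e$, and set $\sigma_0=\rho e$.
\item For $i=1,\ldots,M$, let $\bar\sigma_i$ denote the solution of $\sigma+y(\sigma)=\sigma_{i-1}$. Approximate it to relative error $\theta/2$ by the FGM, and divide the result by $1+\theta/2$ to obtain $\sigma_i$.
\item Set $\alpha\leftarrow\alpha+\sigma_M/2$.
\end{enumerate}
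\end{protocol}

The function $\sigma+y(\sigma)-\sigma_{i-1}$ has slopes in $[1,N+2]$. By~\eqref{eq:fgm}, each FGM call takes a fixed number $O(\sqrt N\log N)$ of rounds, and $\sigma_i$ lies between $(1-\theta)\bar\sigma_i$ and $\bar\sigma_i$.

\begin{lemma}\label{lem:step}
Suppose that $\alpha\le\alpha^\ast$. Then:
\begin{enumerate}
\item[(i)] $\alpha\le\alpha+\sigma_M/2\le\alpha^\ast$.
\item[(ii)] If $G(\alpha+\rho e)-G(\alpha)\le\theta e$, then $\sigma_M/2\ge\rho e/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $e\ge0$, we have $0\le\sigma_i\le\bar\sigma_i\le\sigma_{i-1}$ for all~$i$.

For (i), suppose first that $y(\bar\sigma_i)\le\bar\sigma_i/2$ for some $i$. Then $\bar\sigma_i-y_k(\bar\sigma_i)\ge\bar\sigma_i/2\ge\sigma_M/2$ for every $k$. By~\eqref{eq:yosida},
\begin{align*}
\rho\big[G(\alpha+\sigma_M/2)-G(\alpha)\big]
&\le\sum_kg_k\big(\bar\sigma_i-y_k(\bar\sigma_i)\big)\\
&=y(\bar\sigma_i)\le\rho e .
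\end{align*}
Hence, $G(\alpha+\sigma_M/2)\le\gamma$. If there is no such $i$, then $\bar\sigma_i\le\frac23\sigma_{i-1}$ for all $i$. It follows that $\sigma_M\le e/\Lambda$, and the same conclusion holds because $G$ is $\Lambda$-Lipschitz.

For (ii), Lemma~\ref{lem:cap} gives $y(\sigma)\le\sum_kg_k(\sigma_0)\le\theta\sigma_0$ on $[0,\sigma_0]$. Therefore,
\[
\sigma_i\ge\bar\sigma_i-\theta\sigma_0\ge\sigma_{i-1}-2\theta\sigma_0,
\]
and $\sigma_M\ge(1-2M\theta)\sigma_0=\rho e/2$.
\end{proof}

A wrong gain does no harm, so the server can try all the gains in a fixed order.

\begin{protocol}[Line search]\label{pro:line}
Set $\alpha=0$ and repeat the following sweep $\lceil(2/\theta)\ln(2\Lambda)\rceil$ times:
\begin{enumerate}
\item For $\rho=2^{-1},2^{-2},\ldots,2^{-\lceil\log_2\Lambda\rceil}$, run Protocol~\ref{pro:step} five times with gain $\rho$.
\item Perform the update $\alpha\leftarrow\alpha+(\gamma-G(\alpha))/\Lambda$ twice.
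\end{enumerate}
\end{protocol}

\begin{theorem}\label{thm:line}
Protocol~\ref{pro:line} takes $O(\sqrt N\log^5N)$ rounds and projects only coordinates in $S$. At its end, the server holds a number between $\alpha^\ast/2$ and $\alpha^\ast$.
\end{theorem}

\begin{proof}
Negating $\gamma$, the offsets and the box negates every value in the protocol, so we may assume $\gamma\ge0$. By Lemma~\ref{lem:step}(i) and the Lipschitz bound on $G$, the iterate never decreases and never exceeds $\alpha^\ast$.

Consider a sweep that starts at $\alpha_0$ with residual $e_0$. Define a target $\alpha^\circ$ by $G(\alpha^\circ)=G(\alpha_0)+\theta e_0/2$. We show that the sweep reaches this target. While $\alpha<\alpha^\circ$, the residual satisfies $\frac45e_0\le e\le e_0$. If moreover $\alpha^\circ-\alpha>\rho e_0$, then
\[
G(\alpha+\rho e)-G(\alpha)\le\theta e_0/2\le\theta e,
\]
and the guarded step advances by at least $\rho e_0/5$, by Lemma~\ref{lem:step}(ii). Five steps with gain $\rho$ thus turn the bound $\alpha^\circ-\alpha\le2\rho e_0$ into $\alpha^\circ-\alpha\le\rho e_0$.

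Initially, $\alpha^\circ-\alpha_0\le e_0$, because the slopes of $G$ are at least one. After line~1, we therefore have $\alpha^\circ-\alpha\le e_0/\Lambda$. While $\alpha<\alpha^\circ$, each update in line~2 advances by at least $4e_0/(5\Lambda)$, so the target is reached.

Hence, each sweep multiplies the residual by at most $1-\theta/2$. At the end, $\alpha^\ast-\alpha\le e\le\gamma/(2\Lambda)\le\alpha^\ast/2$. There are $O(\log^2N)$ sweeps of $O(\log N)$ steps, and each step takes $O(\sqrt N\log^2N)$ rounds.
\end{proof}

\section{Client-server protocol}
\subsection{Integrators}
We first solve~\eqref{eq:qp} for the Hessian $H_0=r_0I+\Gamma_w$ in~\eqref{eq:chi}. The $m$ input channels decouple and can share the same rounds, so we take $m=1$.

The optimality conditions are $U^\ast=\Pi((\lambda^\ast-f)/r_0)$ and $\lambda^\ast=-\Gamma_wU^\ast$. Thus, the costate $\lambda^\ast$ minimizes
\[
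\Phi(\lambda)=\tfrac12\mc E(\lambda)+\sum_{k=1}^N\psi_k(\lambda_k),
\]
where $\psi_k$ is a convex function with derivative $\Pi_k((\lambda_k-f_k)/r_0)$, and
\[
\mc E(\lambda)=\lambda^\intercal\Gamma_w^{-1}\lambda=\sum_{k<N}(\lambda_k-\lambda_{k+1})^2+\lambda_N^2/w .
\]

For a nonzero public vector $v\ge0$, minimizing $\Phi(\lambda+\alpha v)$ is an instance of~\eqref{eq:G}. The set $S$ is the support of $v$, and
\begin{align*}
a_k&=v_k/\mc E(v), & o_k&=(\lambda_k-f_k)/r_0,\\
b_k&=v_k/r_0, & \gamma&=-v^\intercal\nabla\Phi(\lambda)/\mc E(v).
\end{align*}
By~\eqref{eq:spec}, $1+\sum_ka_kb_k\le1+2N^2\le\Lambda$.

We search along tent functions. Let $p=\lfloor\log_2N\rfloor+1$ and
\[
v_{j,i}(k)=\max\{0,\,1-|2^{-j}k-i|\},\qquad i\in\mathbb Z .
\]
Let $\mc V$ consist of the all-ones vector and the nonzero restrictions of the $v_{j,i}$, $0\le j<p$, to $\{1,\ldots,N\}$.

\begin{lemma}\label{lem:tents}
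Every $d\in\mathbb R^N$ can be written as $\sum_{v\in\mc V}\beta_vv$, such that each $\beta_vv_k$ lies between $0$ and $d_k$, and
\[
\sum_{v\in\mc V}\beta_v^2\,\mc E(v)\le72p\,\mc E(d).
\]
\end{lemma}

\begin{proof}
Suppose first that $d\ge0$. Extend $d$ to $\mathbb Z$ by repeating its end values, and put
\[
\mu_{j,i}=\min\{d_k:|k-i2^j|<2^j\},\quad d^{(j)}=\sum_i\mu_{j,i}v_{j,i}.
\]
Then $d^{(0)}=d$. Since $N<2^p$, the function $d^{(p)}$ equals $\min_kd_k$ on $\{1,\ldots,N\}$, which gives the coefficient of the all-ones vector. Moreover,
\[
d^{(j)}-d^{(j+1)}=\sum_i\beta_{j,i}v_{j,i},
\]
where $\beta_{j,i}=\mu_{j,i}-\frac12(\mu_{j+1,\lfloor i/2\rfloor}+\mu_{j+1,\lceil i/2\rceil})$. The subtracted minima are over larger sets, so $\beta_{j,i}\ge0$.

All three minima are values of $d$ in the window $|k-i2^j|<3\cdot2^j$. By Cauchy--Schwarz, $\beta_{j,i}^2$ is at most $6\cdot2^j$ times the sum of the squared differences of $d$ in this window. The squared differences of $v_{j,i}$ sum to at most $2\cdot2^{-j}$, and each difference belongs to at most six windows of level $j$. Hence, each level contributes at most $72\sum_{k<N}(d_k-d_{k+1})^2$. The terminal terms sum to at most $d_N^2/w$, because the numbers $\beta_vv_N$ are nonnegative and sum to $d_N$.

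For general $d$, decompose its positive and negative parts $d^\pm$ and subtract. Their supports are disjoint, so no $v$ is used by both, and $\mc E(d^+)+\mc E(d^-)\le\mc E(d)$.
\end{proof}

Split $\mc V$ into $J=2p+1$ classes, according to $j$ and the parity of $i$, with the all-ones vector in its own class. Vectors in one class have disjoint supports, so their line searches can share the same rounds. Furthermore, each term in the sums defining $\Phi$ and $\mc E$ is affected by at most one vector of the class.

\begin{protocol}[Encrypted MPC for an integrator]\label{pro:int}
Set $\lambda=0$. Given $\delta\in(0,1/2]$, repeat $\lceil144pJ\ln(\Lambda^3/\delta^2)\rceil$ times:
\begin{enumerate}
\item For each class in turn, run Protocol~\ref{pro:line} from the same $\lambda$ along all the vectors $v$ of the class, obtaining steps $\alpha_v$.
\item Set $\lambda\leftarrow\lambda+J^{-1}\sum_{v\in\mc V}\alpha_vv$.
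\end{enumerate}
The output is $\hat U=\Pi((\lambda-f)/r_0)$.
\end{protocol}

\begin{theorem}\label{thm:int}
Protocol~\ref{pro:int} is $\delta$-accurate for $H_0$ and takes $O(\sqrt N\log^8N\,\log(N/\delta))$ rounds.
\end{theorem}

\begin{proof}
Let $\Delta=\Phi(\lambda)-\Phi(\lambda^\ast)$, and decompose $d=\lambda^\ast-\lambda$ by Lemma~\ref{lem:tents}. The functions
\[
D_k(s)=\psi_k(\lambda_k+s)-\psi_k(\lambda_k)-\psi_k'(\lambda_k)s
\]
are convex and vanish at zero. For $\tau\in(0,1]$, it follows that $\sum_vD_k(\tau\beta_vv_k)\le\tau D_k(d_k)$. Therefore,
\begin{align*}
&\sum_v\big[\Phi(\lambda+\tau\beta_vv)-\Phi(\lambda)\big]\\
&\quad\le\tau\Big[\nabla\Phi(\lambda)^\intercal d+\sum_kD_k(d_k)\Big]+36p\tau^2\mc E(d)\\
&\quad=-\tau\Delta-\tfrac\tau2\mc E(d)+36p\tau^2\mc E(d).
\end{align*}
Taking $\tau=1/(72p)$ shows that the decreases obtained by exact line searches sum to at least $\Delta/(72p)$.

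By Theorem~\ref{thm:line} and convexity, each $\alpha_v$ obtains at least half of the exact decrease. The decreases add up within a class, and line~2 averages over the classes. Thus, each repetition multiplies $\Delta$ by at most $1-1/(144pJ)$.

The derivatives $\psi_k'$ are $(1/r_0)$-Lipschitz, and $\|\lambda\|_2^2\le2N^2\mc E(\lambda)$. Hence, the initial gap is at most $\frac\Lambda2\mc E(\lambda^\ast)\le\frac\Lambda2\|U^\ast\|_{H_0}^2$. Since $H_0\preceq r_0\Lambda I$, at the end we have
\begin{align*}
\|\hat U-U^\ast\|_{H_0}^2&\le\frac\Lambda{r_0}\|\lambda-\lambda^\ast\|_2^2\le\Lambda^2\mc E(\lambda-\lambda^\ast)\\
&\le2\Lambda^2\Delta\le\delta^2\|U^\ast\|_{H_0}^2 .
\end{align*}
The protocol runs $O(\log^3N\log(N/\delta))$ batches of line searches, which gives the number of rounds.
\end{proof}

\subsection{General plants}
Protocol~\ref{pro:int} lets the server approximate the projection on $\mc U$ in the norm $\|\cdot\|_{H_0}$, although the client only saturates coordinates. This makes a non-diagonal preconditioner available.

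\begin{theorem}\label{thm:upper}
Let $\chi$ be an integrator distance of $H$, and let $\epsilon\in(0,1/2]$. There is an $\epsilon$-accurate protocol with
\[
O\big(\sqrt{\chi N}\,\log(2\chi)\log^8N\,\log(\chi N)\log(1/\epsilon)\big)
\]
rounds. Under Assumption~\ref{as:fast}, this is $O(\sqrt N\log^9N\log(1/\epsilon))$, with a constant that depends only on $c$. For every $H$, there is also an $\epsilon$-accurate protocol with $O(\sqrt\kappa\log(2\kappa)\log(1/\epsilon))$ rounds.
\end{theorem}

\begin{proof}
We use Peaceman--Rachford splitting~\cite{PR,GB}. Write $\|\cdot\|$ for $\|\cdot\|_{H_0}$, and $\mc P$ for the projection on $\mc U$ in this norm. Protocol~\ref{pro:int}, with linear term $-H_0t$ and $\delta=1/(40\chi)$, returns a feasible point $\hat{\mc P}t$ with $\|\hat{\mc P}t-\mc Pt\|\le\delta\|\mc Pt\|$. Define
\begin{gather*}
W=\chi^{-1/2}H_0^{-1}H,\qquad t_0=-\chi^{-1/2}H_0^{-1}f,\\
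Z=(I-W)(I+W)^{-1}.
\end{gather*}
The matrix $W$ is self-adjoint for $H_0$, with spectrum in $[\chi^{-1/2},\chi^{1/2}]$. Hence, $\|Z\|\le1-\chi^{-1/2}$. The server iterates
\[
t_{j+1}=Z(2\hat{\mc P}t_j-t_j)+(I+Z)t_0 .
\]

Let $t^\ast=(I-W)U^\ast+t_0$. The optimality of $U^\ast$ means that $\mc Pt^\ast=U^\ast$. Substitution shows that $t^\ast$ is a fixed point of the iteration with $\mc P$ in place of $\hat{\mc P}$. Both $\mc P$ and $2\mc P-I$ are nonexpansive. Thus, $E_j=\|t_j-t^\ast\|$ satisfies $E_0\le\sqrt\chi\|U^\ast\|$ and
\begin{align*}
E_{j+1}&\le(1-\chi^{-1/2})E_j+2\delta(\|U^\ast\|+E_j)\\
&\le(1-\tfrac12\chi^{-1/2})E_j+2\delta\|U^\ast\| .
\end{align*}
For $j=\lceil2\sqrt\chi\ln(10\chi)\rceil$, we obtain $E_j\le\|U^\ast\|/(5\sqrt\chi)$, and then
\[
\|\hat{\mc P}t_j-U^\ast\|\le E_j+\delta(\|U^\ast\|+E_j)\le\frac{\|U^\ast\|}{4\sqrt\chi}.
\]
By~\eqref{eq:chi}, the output $\bar U=\hat{\mc P}t_j$ is $1/4$-accurate for $H$.

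The error $U^\ast-\bar U$ solves~\eqref{eq:qp} with linear term $f+H\bar U$ and box $\mc U-\bar U$. The projection on this box is $\Pi(t+\bar U)-\bar U$, which takes one round. The server can therefore repeat the procedure on the error, and $\lceil\log_4(1/\epsilon)\rceil$ repetitions give accuracy $\epsilon$. Theorem~\ref{thm:int} and Lemma~\ref{lem:equiv} give the first two counts.

For the last claim, use the same argument with $H_0=\lambda_{\min}(H)I$, $\chi=\kappa$ and $\hat{\mc P}=\Pi$.
\end{proof}

\section{Lower bounds}
The bounds in this section remain valid if the server may send any finite number of vectors in each round, with one of the replies as output.

For $z\in\{0,1\}^{Nm}$, let $\mc U_z$ be the box whose $i$th interval is $[-1,1]$ if $z_i=1$ and $\{0\}$ otherwise. It describes a private schedule of when each actuator is available.

Fix a protocol and a vector $f$, and formally replace each $\Pi_i(t)$ by $z_it$. The replies in round $j$ become polynomials in $z$ of degree at most $j$, and all messages become linear in $f$. There are finitely many messages and boxes. After scaling $f$ down, all entries of these messages lie in $[-1,1]$, so the formal run is the actual run. Consequently, \emph{the output $\hat U(z)$ of a $K$-round protocol is a polynomial of degree at most $K$}. After further scaling, the limits $\pm1$ are also inactive at every $U^\ast(z)$.

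\begin{theorem}\label{thm:lower}
For every $H\succ0$, $f\ne0$ and $\epsilon\in(0,1)$, a $K$-round protocol that is $\epsilon$-accurate on the boxes $\mc U_z$ and the small multiples of $f$ satisfies
\begin{equation}\label{eq:lower}
K^2\ge\frac{1-\epsilon}{1+\epsilon}\cdot\frac{\sum_if_i^2/H_{ii}}{f^\intercal H^{-1}f}.
\end{equation}
\end{theorem}

\begin{proof}
Scale $f$ as above, which does not change~\eqref{eq:lower}. Let $S$ be the support of $z$. Then $H_{SS}U_S^\ast=-f_S$, so
\[
V(z):=\|U^\ast(z)\|_H^2=f_S^\intercal H_{SS}^{-1}f_S\le f^\intercal H^{-1}f .
\]
Put $\varphi(z)=-f^\intercal\hat U(z)$. The output is supported on $S$, so $\varphi(z)=\hat U^\intercal HU^\ast$. Accuracy then gives $|\varphi(z)-V(z)|\le\epsilon V(z)$.

Let $\bar\varphi(\tau)$ be the mean of $\varphi(z)$ when the $z_i$ are independent and equal to one with probability $\tau$. This is a polynomial of degree at most $K$. On $[0,1]$, it takes values in $[0,(1+\epsilon)f^\intercal H^{-1}f]$. Since $\varphi(0)=0$, the derivative $\bar\varphi'(0)$ is the sum of $\varphi$ over the unit vectors, so
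\[
\bar\varphi'(0)\ge(1-\epsilon)\sum_if_i^2/H_{ii}.
\]
By Markov's inequality, a polynomial of degree at most $K$ that maps $[0,1]$ into $[0,D]$ has derivative at most $K^2D$ there. This proves~\eqref{eq:lower}.
\end{proof}

\begin{theorem}\label{thm:tight}
Let Assumption~\ref{as:fast} hold, let $\epsilon\in(0,1/2]$, and put $\nu=\min\{\kappa,N\}$. The least number $K^\ast$ of rounds of an $\epsilon$-accurate protocol satisfies
\[
c_1\sqrt\nu\le K^\ast\le c_2\sqrt\nu\,\log^9N\,\log(1/\epsilon),
\]
where $c_1,c_2>0$ depend only on $c$. The lower bound already holds for regulation to the origin with the boxes $\mc U_z$.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper}.

For the lower bound, scale the cost as in Lemma~\ref{lem:equiv}. Let $\mb e_k$ be the unit vector of the first input at stage $k$. The matrix $A$ is invertible, so we can choose $x_0$ such that $Ax_0$ is the first column of $B$. The free response is then the response to $\mb e_1$, and $f=\Gamma\mb e_1$.

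Let $g=\mb e_1^\intercal\Gamma\mb e_1\ge N$. Since $H\succeq\Gamma$, we have $f^\intercal H^{-1}f\le g$. Also, $\|\mb e_1-\mb e_k\|_\Gamma^2\le C(k-1)$. By Cauchy--Schwarz,
\[
\mb e_k^\intercal f\ge g-\sqrt{C(k-1)g}\ge g/2
\]
whenever $k-1\le N/(4C)$. At least $N/(4C)$ stages satisfy this condition, and $H_{ii}\le C(r+2N)$. Theorem~\ref{thm:lower} gives
\[
(K^\ast)^2\ge\frac{N^2}{48C^2(r+2N)} .
\]
Finally, $\kappa\le C(1+2N^2/r)$, so
\[
\frac{N^2}{r+2N}\ge\frac14\min\{\kappa/C-1,\,N\}.
\]
Together with $K^\ast\ge1$, this proves the claim.
\end{proof}

Without fast sampling, the sign of an optimal input can depend on the entire schedule. This rules out the improvement.

\begin{theorem}\label{thm:parity}
For every $N$, there is an MPC problem with two states, two inputs and $\kappa\le N^2+2$, for which every $1/(5N)$-accurate protocol has at least $N$ rounds.
\end{theorem}

\begin{proof}
Write $\xi=(x^1+x^2)/2$ and $\zeta=(x^1-x^2)/2$. Take $B=R=I$, $P=Q$ and
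\[
A=\frac12\begin{bmatrix}-1&-1\\1&1\end{bmatrix},\qquad x^\intercal Qx=\xi^2+N^2\zeta^2 .
\]
Then $\xi_k=(u_k^1+u_k^2)/2$ and $\zeta_k=(u_k^1-u_k^2)/2-\xi_{k-1}$. It follows that $I\preceq H\preceq(N^2+2)I$.

For $\sigma\in\{-1,1\}^N$, make only the first input available at stage $k$ if $\sigma_k=1$, and only the second otherwise. Take $\xi_0>0$ small, and set $\eta_k=\sigma_1\cdots\sigma_k\xi_k$. Twice the cost is
\[
\sum_{k=1}^N\big[5\eta_k^2+N^2(\eta_k-\eta_{k-1})^2\big],\qquad\eta_0=\xi_0 .
\]
With $\cosh\omega=1+5/(2N^2)$ and $\omega>0$, its minimizer is
\[
\eta_k=\xi_0\,\frac{\cosh(\omega(N+1/2-k))}{\cosh(\omega(N+1/2))}.
\]
Since $\omega\le\sqrt5/N$, we have $\eta_N\ge e^{-\sqrt5}\xi_0>\xi_0/10$. Comparing with the cost of $U=0$ gives $\|U^\ast\|_H\le N\xi_0$.

Suppose that $K<N$. The value $\hat\xi_N$ produced by the output is a polynomial in $\sigma$ of degree less than $N$. Hence, $\sigma_1\cdots\sigma_N\hat\xi_N$ has mean zero, and is nonpositive for some $\sigma$. For this schedule,
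\[
\|\hat U-U^\ast\|_H\ge2\eta_N>\xi_0/5\ge\|U^\ast\|_H/(5N),
\]
which contradicts the accuracy.
\end{proof}

\begin{remark}
The protocols above work for all boxes, including those with the same bounds at every stage. The lower bounds use stage-dependent bounds and arbitrarily small states. They do not cover a protocol designed for one known box, or only for bounds that are constant along the horizon.
\end{remark}

\section{Examples and trade-off}\label{sec:trade}
Consider the scalar integrator with unit weights, for which $H=I+\Gamma_1$. The form $U^\intercal HU$ is at least $N^3/3$ on the all-ones vector and at most $2N$ on the vector of alternating signs. A diagonal form takes the same value on both, so every diagonal scaling leaves a condition number of at least $N^2/6$. The guarantees in~\cite{Richter,GB} therefore call for at least on the order of $N$ rounds. By Theorem~\ref{thm:tight}, the optimum is $\sqrt N$, up to logarithmic factors.

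Theorem~\ref{thm:upper} also helps outside Assumption~\ref{as:fast}. For the double integrator with unit weights, the forced response has velocity $s_k$ and position $\sum_{j<k}s_j$. Thus, $\kappa=\Theta(N^4)$, while $1+N^2$ is an integrator distance. Table~\ref{tab} summarizes these cases.

\begin{table}[h]
\centering\small
\begin{tabular}{l|c|c|c}
\hline
Plant & FGM & Theorem~\ref{thm:upper} & Lower bound\\
\hline\hline
Fast-sampled, $\kappa\le N$ & $\sqrt\kappa$ & $\sqrt\kappa$ & $\sqrt\kappa$\\
Fast-sampled, $\kappa>N$ & $\sqrt\kappa$ & $\sqrt N$ & $\sqrt N$\\
Integrator & $N$ & $\sqrt N$ & $\sqrt N$\\
Double integrator & $N^2$ & $N^{3/2}$ & not matched\\
Theorem~\ref{thm:parity} & $N$ & $N$ & $N$\\
\hline
\end{tabular}
\caption{Bounds on the number of rounds for $\epsilon=1/(5N)$, up to constants and polylogarithmic factors.}
\label{tab}
\end{table}

The client performs the same operations per round as in~\cite{AMP}, so her total number of encryptions and decryptions falls in proportion to the rounds. The price is a more elaborate schedule at the server. Our constants and logarithmic factors are large, so the results determine the exponent and do not promise a faster implementation at moderate horizons. We also do not determine the word length that the new protocol needs in fixed-point arithmetic.

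\section{Conclusion}
We have studied encrypted MPC with a linear server and a client who only projects on her private box. For fast-sampled plants, in exact arithmetic and with bounds that may vary along the horizon, the optimal number of rounds is $\sqrt{\min\{\kappa,N\}}$ up to polylogarithmic factors. The gain over the fast gradient method comes from rescaling the argument of each saturation, which caps the influence of each constraint and permits a line search without comparisons. A two-state example shows that the gain does not extend to all plants. The optimal logarithmic factors, and the optimal number of rounds for bounds that are constant along the horizon, remain open.

\end{document}
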